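# A Best-of-Both-Worlds Algorithm with Near-Optimal Stochastic Regret on Every Sequence of Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with $K$ arms and an arbitrary sequence of directed feedback graphs with self-loops, each revealed at the start of its round. We give a convex program whose value $\Gamma(T)$ measures the stochastic regret that adversarial robustness forces on a given sequence. We present an anytime algorithm with adversarial regret $O(\ln K\sqrt{\sum_t\alpha_t})$, where $\alpha_t$ is the independence number at round $t$. Its stochastic regret has leading term $O(\ln K\,\ln(K/\Delta_{\min})\,\Gamma(T))$, where $\Delta_{\min}$ is the smallest positive gap. On Bernoulli instances, every algorithm with sublinear adversarial regret pays $\Omega(\Gamma(T))-O(\sum_i\Delta_i\ln T)$ on every graph sequence. We also show that the factor $\ln K\,\ln(K/\Delta_{\min})$ cannot be improved. For a fixed graph, our bounds replace the $(\ln T)^2$ of Rouyer et al. (2022) by $\ln K\ln T$ or less, and their sum over independent sets by the value of a fractional domination program.

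## 1 Introduction

In online learning, a learner repeatedly picks one of $K$ arms and tries to do nearly as well as the best single arm. How well it can do depends on what it observes and on how the losses are produced.

Feedback graphs (Mannor and Shamir, 2011) model the observations: playing an arm reveals the losses of its out-neighbours. For the losses there are two standard models. Adversarial losses lead to regret of order $\sqrt T$, whereas i.i.d. losses allow logarithmic regret that depends on the suboptimality gaps $\Delta_i$. A best-of-both-worlds algorithm obtains both kinds of guarantee without being told which model holds.

For a fixed directed graph with strong independence number $\tilde\alpha$, Rouyer, van der Hoeven, Cesa-Bianchi and Seldin (2022) proved the simultaneous bounds

$$O\big(\sqrt{\tilde\alpha T\ln K}\big)\qquad\text{and}\qquad O\Big((\ln T)^2\max_{S}\sum_{i\in S:\Delta_i>0}\frac1{\Delta_i}\Big)+\tilde O\Big(\frac K{\Delta_{\min}^2}\Big),$$

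where $S$ ranges over strongly independent sets.

Later work obtained a single factor $\ln T$, assuming a unique optimal arm and replacing all gaps by the smallest one. Let $\alpha\le\tilde\alpha$ be the independence number. Dann, Wei and Zimmert (2023) proved the bounds $O(\sqrt{aT})$ and $O(a\ln T/\Delta_{\min})$ with $a=\min\{\tilde\alpha,\alpha\ln K\}\ln K$. For undirected graphs, Ito, Tsuchiya and Honda (2024) reached $a=\alpha\ln(eK/\alpha)$.

Rouyer et al. also allow the graph to change. Their stochastic bound is then governed by the sparsest graphs in the sequence, apart from rounds discarded at unit cost. To our knowledge, the best possible bound for a given sequence has not been identified.

**Our contribution.** We determine this bound up to logarithmic factors and a small additive term. For $y\in\mathbb R_+^K$, let $(Gy)_i$ be the total weight that $y$ gives to the in-neighbours of $i$. Split time into epochs $\mathcal T_k=\{2^k,\dots,2^{k+1}-1\}$ of length $n=2^k$, and define

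$$\Gamma_k=\inf_{y_t\ge0}\Big\{\frac1n\sum_{t\in\mathcal T_k}\langle\Delta,y_t\rangle\ :\ \frac1n\sum_{t\in\mathcal T_k}\frac1{(G_ty_t)_i}\le\Delta_i^2\ \text{ whenever }\Delta_i>0\Big\}.\tag{1}$$

Let $\Gamma(T)$ be the sum of $\Gamma_k$ over the epochs completed by round $T$, and let $\Lambda=\ln(eK/\Delta_{\min})$.

The constraint in (1) concerns the *harmonic* mean of the observation rates. A large total number of observations does not suffice, because an adversary can hide a change in the rounds where an arm is rarely seen.

**Theorem 1 (Informal).** *On every graph sequence, Algorithm 1 has adversarial regret $O\big(\sqrt{\ln K\sum_t\min\{\tilde\alpha_t,\alpha_t\ln K\}}\big)$. Its stochastic regret is $O(\Lambda\ln K\cdot\Gamma(T)+\ln T)$ plus a term independent of $T$. Conversely:*

1. *On every graph sequence, sublinear adversarial regret forces stochastic regret $\Omega(\Gamma(T))-O(\sum_i\Delta_i\ln T)$.*
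2. *No algorithm that has sublinear adversarial regret and sees the graphs online can improve the order of the factor $\Lambda\ln K$.*

As an example, suppose that a fraction $\varrho<1$ of each epoch has bandit feedback and the rest has full information. Write $H=\sum_{i:\Delta_i>0}1/\Delta_i$. Following the empirical leader gives bounded stochastic regret, while the bound of Rouyer et al. grows as $H(\ln T)^2$. Here $\Gamma_k=\varrho^2H$. So for small gaps, the optimal rate of a robust algorithm is $\varrho^2H\ln T$ up to the factor $\Lambda\ln K$.

For a fixed graph, our coefficient of $\ln T$ is at most a constant times those of Dann et al. and Ito et al., and it can be smaller by a factor of order $K/\ln K$. Our time-independent term is $\tilde O(\alpha/\Delta_{\min})$. All our upper bounds allow several optimal arms.

### 1.1 Additional Related Work

In the adversarial regime, Alon et al. (2015, 2017) found the minimax rates up to logarithms. Zimmert and Lattimore (2019) removed the logarithm of $T$ for directed graphs. For undirected graphs, Eldowa et al. (2023) proved the bound $O(\sqrt{\alpha T\ln(eK/\alpha)})$, which is tight in the worst case (Chen et al., 2024). We tune the Tsallis entropy as in these works.

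In the stochastic regime, the asymptotic regret on a fixed graph is governed by a linear program (Buccapatnam et al., 2014; Wu et al., 2015; Marinov et al., 2022). Cohen et al. (2016) treat changing graphs, and Degenne et al. (2018) show that occasional free observations make the regret bounded. Other best-of-both-worlds results for graphs are due to Erez and Koren (2021), Ito et al. (2022) and Kong et al. (2022). Lee et al. (2021) use a lower-bound program to guide robust exploration in linear bandits, with regret of order $(\ln T)^2$.

Our algorithm borrows several ideas:

- Resampling discarded arms, with an adversarial algorithm as fallback, comes from Bubeck and Slivkins (2012).
- Using accumulated negative regret as a safety margin comes from Auer and Chiang (2016).
- Gaps are estimated separately, as in Seldin and Lugosi (2017), by successive elimination (Even-Dar et al., 2006).
- We use the reduction for sleeping experts of Freund et al. (1997) and the exponential potential of online load balancing (Aspnes et al., 1997).

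The stopping argument in Theorem 6 resembles lower bounds for one-way trading (El-Yaniv et al., 2001).

## 2 Problem Setting and Definitions

**Problem Setting.** Let $V=\{1,\dots,K\}$ with $K\ge2$. Directed graphs $G_1,G_2,\dots$ on $V$, containing all self-loops, are fixed in advance. In round $t$ the learner sees $G_t$, draws $I_t\sim p_t$, and observes $\ell_{t,i}\in[0,1]$ for each out-neighbour $i$ of $I_t$. Arm $i$ is thus observed with probability $P_{t,i}=(G_tp_t)_i$. The pseudo-regret is

$$\mathcal R_T=\max_{i\in V}\mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i}).$$

In the adversarial regime the losses are fixed in advance. In the stochastic regime the vectors $\ell_t$ are i.i.d. with mean $\mu$, and $\Delta_i=\mu_i-\min_j\mu_j$. We assume that some gap is positive, and write $\bar\Delta_i=\max\{\Delta_i,\Delta_{\min}\}$.

The symbol $\mathbb E_t$ denotes expectation given the rounds before $t$, and $\mathbb E[X;\mathcal E]$ means $\mathbb E[X\mathbf 1_{\mathcal E}]$. The letters $c$ and $C$ denote positive universal constants, which may change between lines.

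**Properties of Graphs.** A set is *independent* if no edge joins two distinct members. It is *strongly independent* if no two distinct members are joined in both directions. The largest sizes of such sets in $G_t$ are $\alpha_t$ and $\tilde\alpha_t$. Define

$$c^*(G)=\min_{y\ge0}\{\langle\Delta,y\rangle:\ (Gy)_i\ge\Delta_i^{-2}\text{ whenever }\Delta_i>0\}.$$

If $G_t=G$ throughout epoch $k$, Jensen's inequality gives $\Gamma_k=c^*(G)$. Moreover,

$$c^*(G)\le\max_{S\text{ strongly independent}}\ \sum_{i\in S:\Delta_i>0}\frac1{\Delta_i}\le H,\qquad c^*(G)\le\frac{8\alpha}{\Delta_{\min}}.\tag{2}$$

For the first inequality, apply Proposition 1 of Rouyer et al. (2022) to the suboptimal arms. It yields a strongly independent set $S$ in which each suboptimal arm has an in-neighbour with no larger gap. Take $y_j=\Delta_j^{-2}$ on $S$. The last inequality is Lemma 2(b) in Appendix A.

## 3 Algorithm

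The algorithm takes parameters $1\le\lambda\le\omega\le K$ with $\lambda\le\alpha_t\le\omega$ for all $t$. The choice $\lambda=1$, $\omega=K$ is always valid. Let $\kappa=2^{16}$. In epoch $k$ we use

$$n=2^k,\quad h=\ln(2Kn),\quad b=\sqrt{\lambda n},\quad \epsilon=\frac{\kappa^2\omega h^3}{b},\quad\gamma=4+\log_2K,\quad\beta=2^9\gamma.$$

An epoch starts with a set $D\subsetneq V$ of *dormant* arms and gap estimates $d_i\in(0,1]$ for them. Set $d_i=\epsilon$ for $i\notin D$, and let $d_{\min}=\min_{i\in D}d_i$. For an exploration vector $x$, we call $\langle d,x\rangle$ its *price* and $\langle\Delta,x\rangle$ its *cost*.

There are three components. Follow-the-regularized-leader (FTRL) plays the awake arms. A *survey* estimates the gaps for the next epoch. An *audit* watches the dormant arms through credits $W_i$, which estimate the learner's lead over each of them. Two meters, $U^{\rm s}$ and $U^{\rm a}$, estimate the extra loss caused by the survey and by the audit.

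**Algorithm 1: Audited FTRL**

Initialize $W=0$, $D=\emptyset$ and two copies of FTRL. For $k=0,1,\dots$:

1. Set $W_i\leftarrow\max\{W_i,16b\}$ for all $i$. Set $S=V$, $U^{\rm s}=U^{\rm a}=0$ and $v=0$.
2. For each $t\in\mathcal T_k$:
   - Prune $S$ and compute the survey vector $x^{\rm s}_t$. If $U^{\rm s}>b$, replace it by $0$.
   - If this epoch has had no alarm, raise one when $U^{\rm a}>b$ or $W_i<b$ for some $i\in D$. If there is still no alarm, compute $x^{\rm a}_t$ by Algorithm 2 and raise one when $\|x_t^{\rm a}\|_1>1/(\kappa h)$.
   - If this epoch has had an alarm, set $x^{\rm a}_t=0$ and $A_t=V$, and use the second copy of FTRL. Otherwise set $A_t=V\setminus D$ and use the first copy. Obtain a distribution $q_t$ on $A_t$.
   - Play $I_t\sim p_t=(1-\|x^{\rm s}_t\|_1-\|x^{\rm a}_t\|_1)q_t+x^{\rm s}_t+x^{\rm a}_t$.
   - Let $\tilde\ell_{t,i}=\ell_{t,i}\mathbf 1[i\text{ observed}]/P_{t,i}$ and $z_t=\ell_{t,I_t}q_{t,I_t}/p_{t,I_t}$.
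   - Give the copy in use the loss $\hat\ell_{t,i}=\tilde\ell_{t,i}$ for $i\in A_t$, and $\hat\ell_{t,i}=z_t$ for $i\notin A_t$.
   - For $i\notin A_t$, add $\tilde\ell_{t,i}-z_t$ to $W_i$.
   - To each meter add $\ell_{t,I_t}(x_{I_t}-\|x\|_1q_{t,I_t})/p_{t,I_t}$, where $x$ is the corresponding exploration vector.
3. Set $D\leftarrow V\setminus S$, with the estimates recorded by the survey.

**FTRL.** Let $s=1/\ln(e^2K/\lambda)$. Each copy works in stages, which are unrelated to the epochs, and has a budget $\Theta$ that is initially $1$. If $\hat L$ is its cumulative loss in the current stage, its weights are

$$w_t=\arg\min_{w\in\text{simplex}}\Big\{\eta\langle w,\hat L\rangle-\frac1s\sum_iw_i^{1-s}\Big\},\qquad\eta=\sqrt{\frac{K^s}{s\Theta}}.$$

The distribution $q_t$ is $w_t$ conditioned on $A_t$. Let $\theta_t=1+\sum_{i\in A_t}q_{t,i}^{1+s}/(G_tq_t)_i$. While the sum of the $\theta_t$ in the stage, including the current round, would exceed $\Theta$, the copy doubles $\Theta$, starts a new stage and recomputes $q_t$.

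**Survey.** Let $O_i$ and $\hat\mu_i$ be the number and the average of all past observations of arm $i$. Set

$$r(S)=\sqrt{2h/\min_{i\in S}O_i},\qquad\hat\Delta_j=\hat\mu_j-\min_{i\in S}\hat\mu_i.$$

Pruning does nothing if some count is zero. Otherwise, while some $j\in S$ has $\hat\Delta_j\ge6r(S)$, it records the estimate $\hat\Delta_j-2r(S)$ for the next epoch and deletes $j$ from $S$. The survey vector is $x^{\rm s}_t=\frac{\lambda}{\kappa\omega h}\sigma$, where $\sigma$ is a distribution on $S$ maximizing $\min_{i\in S}(G_t\sigma)_i$.

**Audit.** The audit compares two proposals. The first looks only at the current graph. The second follows a *plan* $y_t$ that solves (1) online. Both explore more when a credit falls behind.

**Algorithm 2: Audit Construction**

If $D=\emptyset$, return $0$. Otherwise:

1. Let $m_{t,i}=\max\{1,nd_i/W_i\}$ for $i\in D$, and let $M_t=\max_{i\in D}m_{t,i}$.
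2. The first proposal is an $x\ge0$ of least price with $(G_tx)_i\ge\beta m_{t,i}/(nd_i^2)$ for all $i\in D$.
3. With $g_{t,i}(y)=1/(nd_i^2(G_ty)_i)$ and $\nu=d_{\min}/K^2$, compute
$$y_t\in\arg\min_{y\ge0}\Big\{\frac{\langle d,y\rangle}n+\nu\sum_{i\in D}e^{v_i+g_{t,i}(y)}\Big\}.$$
Update the loads by $v_i\leftarrow v_i+g_{t,i}(y_t)$.
4. The second proposal is $\beta LM_t^2y_t/n$, where $L=\ln(8K^3/d_{\min}^2)$.
5. Return the proposal with the lower price.

Each round requires only linear and convex programs in $O(K)$ variables. The plan depends only on $D$, $d$ and the graphs, so we regard it as defined on the whole epoch.

**Proposition 1.** *The loads never exceed $L$. Furthermore, if $\sum_{t\in\mathcal T_k}g_{t,i}(y_t^*)\le1/3$ for all $i\in D$, then*

$$\frac1n\sum_{t\in\mathcal T_k}\langle d,y_t\rangle\le\frac1n\sum_{t\in\mathcal T_k}\langle d,y^*_t\rangle+\frac{d_{\min}}K.$$

*Proof.* Let $\Pi$ and $\Pi^*$ be the two averages, and let $\bar v_i$ be the final loads. Compare $y_t$ with $y_t^*$ in step 3 and sum over $t$. Since the loads increase,

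$$\Pi+\nu\sum_i(e^{\bar v_i}-1)\le\Pi^*+\nu\sum_ie^{\bar v_i}\sum_t\big(e^{g_{t,i}(y_t^*)}-1\big)\le\Pi^*+\frac\nu2\sum_ie^{\bar v_i}.$$

The last step uses superadditivity of $e^x-1$ and $e^{1/3}-1\le1/2$. Hence $\Pi+\frac\nu2\sum_ie^{\bar v_i}\le\Pi^*+\nu K$, which proves the second claim.

The choice $y^*_{t,i}=3d_i^{-2}\mathbf 1[i\in D]$ is admissible and has $\Pi^*\le3K/d_{\min}$. It gives $e^{\bar v_i}\le8K^3/d_{\min}^2$. ∎

In the stochastic regime, call an epoch *accurate* if $D$ is exactly the set of suboptimal arms and $d_i\le\Delta_i\le2d_i$ on $D$. Let $k_0$ be the first epoch from which $\epsilon\le\Delta_{\min}/2$ always holds.

**Lemma 1.** *For $k\ge k_0$ there is an event $\mathcal G_k$ of probability at least $1-n^{-3}$ on which the following hold.*

*(a) The meter never stops the survey in epoch $k$, and epoch $k+1$ is accurate.*

*(b) The survey costs at most $C\omega h/\Delta_{\min}$ in epoch $k$.*

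*(c) It costs nothing if $O_i\ge128h/\bar\Delta_i^2$ for all $i$ at the start of the epoch.*

The proof is in Appendix C.

## 4 Adversarial Analysis

**Theorem 2.** *For every sequence of graphs and losses, Algorithm 1 satisfies*

$$\mathcal R_T\le C\sqrt{\ln\frac{e^2K}\lambda\ \sum_{t=1}^T\min\Big\{\tilde\alpha_t,\ \alpha_t\ln\frac{e^2K}\lambda\Big\}}.$$

*This holds however $\gamma$ is chosen at the start of each epoch.*

For a fixed graph and $\lambda=\alpha$, the bound is no worse in order than those of Rouyer et al. and Dann et al. On undirected graphs it matches that of Eldowa et al. For changing graphs, it removes the logarithm of $T$ from Theorem 4 of Rouyer et al.

**Proof sketch.** The meters limit the extra loss from exploration to $O(b)$ per epoch. FTRL controls the regret against an arm while that arm is awake. While the arm is dormant, the regret against it is the expected decrease of its credit. The credit stays above $-1$ and is topped up by $O(b)$ per epoch. Appendix B gives the full proof.

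## 5 Stochastic Analysis

Let $B=\omega^{3/2}\lambda^{-1/2}\Lambda^4/\Delta_{\min}$, which does not depend on $T$.

**Theorem 3.** *For every graph sequence and every stochastic instance, Algorithm 1 satisfies*

$$\mathcal R_T\le C\min\Big\{\Lambda\ln K\cdot\Gamma(T)+\ln T,\ \ \ln K\sum_{t=1}^T\frac{c^*(G_t)}t\Big\}+CB.$$

If the graphs of each epoch are known at its start, the factor $\Lambda$ in front of $\Gamma(T)$ can be dropped. Use the cheapest plan with loads at most $1$, and set $L=1$. Proposition 1 then holds immediately, and the proof uses nothing else about the plan.

For a fixed graph $G$, the factor $\ln K$ can also be reduced. Let $\hat H$ and $\hat c$ be the values of $H$ and $c^*(G)$ for the gap vector $(d_i\mathbf 1[i\in D])_i$. The *fixed-graph tuning* takes $\lambda=\omega=\alpha$ and uses

$$\gamma=4+\log_2\min\{K,4\hat H/\hat c\}\tag{3}$$

whenever $D\ne\emptyset$, $K\epsilon\le d_{\min}$ and the previous epoch had no alarm. In other epochs $\gamma$ keeps its default value. Division by zero gives $+\infty$.

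**Theorem 4.** *For a fixed graph $G$ with $c^*=c^*(G)$, this tuning gives*

$$\mathcal R_T\le Cc^*\ln\big(e\min\{K,H/c^*\}\big)\ln T+\frac{C\alpha\Lambda^4}{\Delta_{\min}}.$$

The function $x\ln(eH/x)$ increases with $H$, and with $x$ for $x\le H$. By (2), the coefficient of $\ln T$ is therefore at most a constant times each of

$$\ln K\max_S\sum_{i\in S:\Delta_i>0}\frac1{\Delta_i},\qquad\frac{\alpha\ln(eK/\alpha)}{\Delta_{\min}},\qquad H.$$

The first is the bound of Rouyer et al. with one $\ln T$ replaced by $\ln K$. The second is the coefficient of Ito et al. (2024), now also for directed graphs. The third is that of Tsallis-INF (Zimmert and Seldin, 2021). On a star with one optimal leaf and all other gaps equal to $\Delta$, all three are $\Omega(K/\Delta)$, whereas ours is $O(\ln K/\Delta)$.

**Proof sketch.** In an accurate epoch, the credit $W_i$ has drift $\Delta_i$. We study a negative power of it. Under the first proposal, the drift absorbs the variance in each round. Under the second, the variance terms are controlled by the load.

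One epoch without an alarm therefore brings every credit to order $n\Delta_i$, whatever its starting value. In the next epoch $\max_tM_t$ has a bounded second moment, so the audit costs about $\beta L$ times the average price of the plan. Alarms have probability $O(1/n)$. Eventually the audit also supplies all the observations of suboptimal arms that the survey needs. Appendix D gives the full proofs.

## 6 Lower Bounds for Time Varying Feedback Graphs

Call an algorithm *robust* on a graph sequence if its worst-case regret over loss sequences is $o(T)$. The first result allows the algorithm to know both the graphs and the stochastic instance in advance.

**Theorem 5.** *Fix any graph sequence, and independent Bernoulli losses with means in $[1/4,3/4]$. For every robust algorithm and all sufficiently large $k$, the regret incurred in epoch $k$ is at least*

$$\frac{\Gamma_k}{5120}-\sum_i\Delta_i.$$

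Multiplying all gaps by $\delta$ multiplies $\Gamma_k$ by $1/\delta$ and the subtracted term by $\delta$. So when $\Gamma_k>0$, that term is negligible for small gaps.

The second result shows that the factor in Theorem 3 is tight.

**Theorem 6.** *Let $K\ge2$ and $0<\Delta\le2^{-8}$. Take independent Bernoulli losses with mean $1/2-\Delta$ for arm $1$ and mean $1/2$ for the others. Suppose that an algorithm sees $G_t$ only at round $t$, and that its worst-case regret over all graph and loss sequences is $o(T)$. Then there is a sequence of undirected graphs with $\Gamma_k\ge1$ for all large $k$ and*

$$\liminf_{T\to\infty}\frac{\mathcal R_T}{\Gamma(T)}\ge c\,\Lambda\ln K.$$

Since $\Gamma_k\ge1$, allowing an additive $O(\ln T)$ term does not change this conclusion. Both proofs are in Appendix E.

## 7 Conclusion

On changing feedback graphs, robustness requires observations to be spread over time, and program (1) measures what this costs. Algorithm 1 attains its value within the optimal factor $\Theta(\ln K\ln(K/\Delta_{\min}))$ and keeps square-root adversarial regret.

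The upper and lower bounds for a given sequence still differ by this factor and by additive terms. We have not optimized the constants or the power of $\Lambda$ in $B$. Unlike Dann et al. (2023) and Ito et al. (2024), we prove no refined bound for corrupted losses.

## A Tools

We use four known results.

**(T1)** If $J$ is the adjacency matrix of a simple undirected graph with independence number $\alpha$, then $q^\top(I+J)q\ge\|q\|_1^2/\alpha$ for all $q\ge0$ (Motzkin and Straus, 1965).

**(T2)** For a distribution $q$ and a directed graph with self-loops, $\sum_{i:q_i>0}q_i/(Gq)_i\le\tilde\alpha$. This follows from Lemma 10 of Alon et al. (2017), because the vertices of an induced acyclic subgraph are strongly independent (Rouyer et al., 2022).

**(T3)** For nonnegative losses, the FTRL weights within one stage satisfy, for every $i$,

$$\sum_t\langle w_t-e_i,\hat\ell_t\rangle\le\frac{K^s}{\eta s}+\frac\eta{2(1-s)}\sum_t\sum_jw_{t,j}^{1+s}\hat\ell_{t,j}^2$$

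(Abernethy et al., 2015; Eldowa et al., 2023).

**(T4)** A martingale starting at $0$, with increments at most $2$ and total conditional variance at most $v$, ever reaches $x>0$ with probability at most $\exp(-x^2/(2v+4x/3))$ (Freedman, 1975).

Part (a) of the next lemma is due to Harutyunyan et al. (2018). Part (c) is a variant of the variance bounds of Zimmert and Lattimore (2019) and Eldowa et al. (2023).

**Lemma 2.** *Let $G$ be a directed graph with self-loops.*

*(a) Every nonempty $S\subseteq V$ supports a distribution $\sigma$ with $(G\sigma)_i\ge1/(2\alpha)$ for all $i\in S$.*

*(b) Let $d_i\in[d_{\min},1]$ for $i\in D$. A vector $y$ supported on $D$ can meet the demands $(Gy)_i\ge d_i^{-2}$, $i\in D$, at price at most $8\alpha/d_{\min}$. The demands $(Gy)_i\ge d_i^{-1}$ can be met at price at most $4\alpha(1+\log_2(1/d_{\min}))$.*

*(c) For a distribution $q$ and $0<s\le1/2$,*

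$$\sum_{i:q_i>0}\frac{q_i^{1+s}}{(Gq)_i}\le\min\{\tilde\alpha^{1-s},(2\alpha)^{1-s}/s\}.$$

*Proof.* Symmetrizing $G$ and applying (T1) gives $\langle q,Gq\rangle\ge\|q\|_1^2/(2\alpha)$ for all $q\ge0$.

(a) By the minimax theorem over distributions on $S$,

$$\max_\sigma\min_q\langle q,G\sigma\rangle=\min_q\max_\sigma\langle q,G\sigma\rangle\ge\min_q\langle q,Gq\rangle\ge\frac1{2\alpha}.$$

(b) Split $D$ into classes $\{i:2^ld_{\min}\le d_i<2^{l+1}d_{\min}\}$. On each class take the distribution from (a), multiplied by $2\alpha$ times the largest demand in the class. Its price is at most $4\alpha2^{-l}/d_{\min}$ in the first case and $4\alpha$ in the second. Sum over the classes.

(c) Write $Q=Gq$. Hölder's inequality bounds the sum by $(\sum q_i/Q_i)^{1-s}(\sum q_i^2/Q_i)^s$. By (T2) and $q_i\le Q_i$, this is at most $\tilde\alpha^{1-s}$.

For $S=\{i:Q_i\le x\}$, the opening inequality gives $q(S)^2/(2\alpha)\le xq(S)$, so $q(S)\le2\alpha x$. Thus, for $I\sim q$, the variable $Q_I$ stochastically dominates the uniform law on $(0,1/(2\alpha))$. The sum is at most $\mathbb E Q_I^{s-1}\le(2\alpha)^{1-s}/s$. ∎

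## B Proof of Theorem 2

Both exploration vectors have mass at most $1/(\kappa h)$, so $p_t\ge q_t/2$. For a given loss vector $\ell_t$, it follows that

$$z_t\in[0,2],\qquad\mathbb E_tz_t=\langle q_t,\ell_t\rangle,\qquad\mathbb E_t\tilde\ell_{t,i}=\ell_{t,i},\qquad\mathbb E_t\tilde\ell_{t,i}^2\le1/P_{t,i}.$$

The meter of a vector $x$ has increments in $[-1,1]$. Their conditional mean is $\langle x-\|x\|_1q_t,\ell_t\rangle$, and their conditional second moment is at most $2\|x\|_1$.

Fix an arm $i$ and split the regret against it into three parts.

**Exploration.** The quantity $\mathbb E\sum_t\langle p_t-q_t,\ell_t\rangle$ is the expected sum of all meter increments. In each epoch a meter stops changing once it exceeds $b$. The total is therefore at most $\sum_k2(b+1)\le C\sqrt{\lambda T}$.

**Rounds with $i\notin A_t$.** In such a round, the expected credit increment is $-\langle q_t-e_i,\ell_t\rangle$. The credit is updated only when it is at least $b\ge1$, and it drops by at most $2$. So it is always at least $-1$, and each top-up adds at most $17b$. These rounds contribute at most $1+\sum_k17b\le C\sqrt{\lambda T}$.

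**Rounds with $i\in A_t$.** Let $\mathcal N$ be the set of rounds up to $T$ in which a given copy of FTRL is used. Since $q_t$ is $w_t$ conditioned on $A_t$,

$$\mathbb E_t\langle w_t-e_i,\hat\ell_t\rangle=\mathbf 1[i\in A_t]\langle q_t-e_i,\ell_t\rangle.$$

We also have $w_{t,j}\le q_{t,j}$ on $A_t$, $P_{t,j}\ge(G_tq_t)_j/2$ and $\mathbb E_tz_t^2\le2$. Hence $\mathbb E_t\sum_jw_{t,j}^{1+s}\hat\ell_{t,j}^2\le2\theta_t$. Summing (T3) over the nonempty stages and taking expectations gives the bound $3\,\mathbb E\sum_{\rm stages}\sqrt{K^s\Theta/s}$.

Let $a_t=\min\{\tilde\alpha_t,\alpha_t/s\}$. Lemma 2(c) and $K^s\le e\lambda^s\le e\alpha_t^s$ give $K^s\theta_t\le Ca_t$ for any distribution $q_t$. So the last budget used satisfies $K^s\Theta\le C\sum_{t\in\mathcal N}a_t$. The budgets grow geometrically, and therefore

$$\mathbb E\sum_{t\in\mathcal N}\mathbf 1[i\in A_t]\langle q_t-e_i,\ell_t\rangle\le C\,\mathbb E\sqrt{\frac1s\sum_{t\in\mathcal N}a_t}.\tag{4}$$

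Apply (4) to both copies and add the three parts. Since $\lambda\le a_t$, the theorem follows. ∎

## C Properties of the Gap Estimates

Put $n_0=2^{k_0}$ and $u=b\Delta_{\min}/(\omega h)=\kappa^2h^2\Delta_{\min}/\epsilon$. The definition of $k_0$ gives

$$n_0\le\frac{C\omega^2\Lambda^6}{\lambda\Delta_{\min}^2},\qquad k_0\le C\Lambda.\tag{5}$$

For $k\ge k_0$ we have

$$u\ge2^{33}h^2,\qquad b\ge2^{33}h^3/\Delta_{\min},\qquad\beta\le2^{12}h,\qquad u^3\ge n/n_0.\tag{6}$$

For the last inequality, note that $Kn\ge b^2$ implies $h\ge45$. So $u$ grows by a factor of at least $1.3>2^{1/3}$ per epoch.

### C.1 The good event

Let $\mathcal G_k$ be the intersection of the following events, with the parameters of epoch $k$.

- **(G1)** For all $i$ and $o\le2n$, the average of the first $o$ observations of arm $i$ is within $\sqrt{2h/o}$ of $\mu_i$.
- **(G2)** For all $i$, at the start of every round $t<2n$, we have $O_i\ge\frac12\sum_{t'<t}P_{t',i}-4h$.
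- **(G3)** Throughout epoch $k$, each meter exceeds the sum of its conditional mean increments by at most $b/2$.

Successive observations of an arm are i.i.d., because $I_t$ is independent of $\ell_t$. By Hoeffding's inequality, (G1) fails with probability at most $4Kne^{-4h}=2e^{-3h}$.

The process $\exp(\frac12\sum_{t'<t}P_{t',i}-O_i)$ is a nonnegative supermartingale. By its maximal inequality, (G2) fails with probability at most $Ke^{-4h}\le e^{-3h}$.

Each meter has total conditional variance at most $2n/(\kappa h)\le2b^2/(\kappa h)$. By (T4) and (6), (G3) fails with probability at most $2e^{-3h}$. Altogether, $\mathbb P(\mathcal G_k^c)\le5e^{-3h}\le n^{-3}$.

In the stochastic regime, the conditional mean increment of a meter is at most the cost of its vector. So on $\mathcal G_k$, **a meter cannot exceed $b$ while the corresponding cost in the epoch is at most $b/2$.**

### C.2 Proof of Lemma 1

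Work on $\mathcal G_k$. While $S$ contains an optimal arm, (G1) gives $|\hat\Delta_j-\Delta_j|\le2r(S)$ for all $j\in S$. This has three consequences:

- Optimal arms are never deleted.
- A recorded estimate $d_j$ is at least $4r(S)$, so $d_j\le\Delta_j\le d_j+4r(S)\le2d_j$.
- After pruning, every $j\in S$ has $\Delta_j<8r(S)$.

While the survey runs, Lemma 2(a) shows that each arm of $S$ is observed with probability at least $o=\lambda/(2\kappa\omega^2h)$. After $\tau$ such rounds with $o\tau\ge16h$, (G2) gives $O_i\ge o\tau/4$ on $S$. Hence, after the next pruning,

$$\Delta_j<2^{13}\omega h/\sqrt{\lambda\tau}\qquad\text{for all }j\in S.\tag{7}$$

This also holds when $0<o\tau<16h$, since the right side then exceeds $1$.

The survey's cost in round $\tau+1$ of the epoch is thus at most $\frac18\sqrt{\lambda/\tau}$. Its total cost up to that round is at most $1+\frac14\sqrt{\lambda\tau}\le b/2$. By induction, the meter never stops the survey.

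By (7), only optimal arms remain once $\sqrt{\lambda\tau}\ge2^{13}\omega h/\Delta_{\min}$. By (6), this happens for some $\tau\le n-1$. The survey costs nothing afterwards, which proves (a) and (b).

For (c), let $i$ be the least observed arm in $S$ after the first pruning. Every $j\in S$ has $\Delta_j<8r(S)\le\bar\Delta_i$. Taking $j=i$ shows that $i$ is optimal. Then $\bar\Delta_i=\Delta_{\min}$, so every arm of $S$ is optimal. ∎

## D Proofs of Theorems 3 and 4

We treat both tunings together. Let $\varphi=K$ for the default tuning, and $\varphi=\min\{K,H/c^*\}$ for the fixed-graph tuning.

In an accurate epoch, $H\le\hat H\le2H$ and $c^*/2\le\hat c\le4c^*$. So in such an epoch $\gamma\ge4+\log_2\varphi$. When (3) is used, we also have $\gamma\le8+\log_2\varphi$.

Let $\mathcal C_k$ be the event that epoch $k$ is accurate, and $\mathcal A_k$ the event that it has an alarm. Lemma 1 gives $\mathbb P(\mathcal C_k^c)\le8n^{-3}$ for $k>k_0$. Define

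$$\mathcal W_k=\mathcal C_k\cap\mathcal C_{k-1}\cap\mathcal A_{k-1}^c.$$

The regret in round $t$ is at most $\mathbb E\langle\Delta,q_t+x^{\rm s}_t+x^{\rm a}_t\rangle$.

### D.1 Control over the Initial Rounds

By Theorem 2 and (5), the epochs $k\le k_0+1$ contribute at most $C\Lambda\sqrt{\omega n_0}\le CB$. Below we consider only epochs $k>k_0$.

### D.2 Control over the Credits

Condition on the history at the start of an accurate epoch. Let $\tau_*\le n$ be the number of rounds played before the alarm, with $\tau_*=n$ if there is none. This is a stopping time. Let $W_i(\tau)$ be the credit after $\tau$ rounds of the epoch.

**Lemma 3.** *For $i\in D$, $2\le a\le\gamma$, $x>0$ and $1\le\tau\le n$,*

$$\mathbb P\Big(\min_{\tau'\le\tau_*}W_i(\tau')\le x\Big)\le\Big(\frac{2x}{W_i(0)}\Big)^a,\qquad\mathbb E[W_i(\tau)^{-a};\tau\le\tau_*]\le\Big(\frac4{\tau\Delta_i}\Big)^a.$$

*Proof.* Fix an integer $\tau_0\ge0$ and set $Y(\tau)=W_i(\tau)+(\tau_0-\tau)_+\Delta_i/2$.

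Consider a round before the alarm. Then $Y\ge W_i\ge b$, and $q_t$ is supported on optimal arms. So the increment $\xi$ of $Y$ satisfies

$$\xi\ge-3,\qquad\mathbb E_t\xi\ge\Delta_i/2,\qquad\mathbb E_t\xi^2\le1/P_{t,i}+9\le10/P_{t,i}.$$

By (6), $Y\ge15(a+2)$, so $(1-3/Y)^{-a-2}\le5/4$. Taylor's theorem then gives $(1+x)^{-a}\le1-ax+a^2x^2$ for $x\ge-3/Y$. Therefore

$$\mathbb E_t(Y+\xi)^{-a}\le Y^{-a}\Big(1-\frac{a\Delta_i}{2Y}+\frac{10a^2}{P_{t,i}Y^2}\Big).$$

Note that $\beta\ge20a$. There are two cases.

- If the first proposal is used, then $P_{t,i}\ge\beta/(d_iW_i)\ge\beta/(\Delta_iY)$. The bracket is at most $1$.
- If the second is used, then $M_t\ge nd_i/W_i$ gives $P_{t,i}W_i^2\ge\beta L/g_{t,i}(y_t)$. The bracket is at most $\exp(ag_{t,i}(y_t)/(2L))$.

Thus $Y^{-a}\exp(-av_i/(2L))$, stopped at $\tau_*$, is a positive supermartingale. By Proposition 1, its exponential factor is at least $2^{-a}$. The maximal inequality with $\tau_0=0$ proves the first claim. Optional stopping with $\tau_0=\tau$ proves the second. ∎

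Let $m_i^*=\max_{\tau\le\tau_*}\max\{1,nd_i/W_i(\tau)\}$ and $M^*=\max_{i\in D}m_i^*$.

Suppose that $k\ge k_0+2$ and that, on $\mathcal W_k$, both epochs $k-1$ and $k$ have $\gamma\ge a$. Apply the first part of Lemma 3 to epoch $k$, and the second part to the $n/2$ rounds of epoch $k-1$. Since top-ups only increase credits, for $x>1$ we get

$$\mathbb P(\mathcal W_k,\ m_i^*\ge x)\le\Big(\frac{2n\Delta_i}x\Big)^a\Big(\frac8{n\Delta_i}\Big)^a=\Big(\frac{16}x\Big)^a.\tag{8}$$

In particular, taking $a=4+\log_2\varphi$ gives

$$\mathbb P(\mathcal W_k,\ m_i^*\ge x)\le\varphi^{-1}(16/x)^4\qquad(x\ge32).\tag{9}$$

If $\varphi=K$, a union bound and integration yield

$$\mathbb E[(M^*)^2;\mathcal W_k]\le C.\tag{10}$$

### D.3 Control over the Alarms

In an accurate epoch, all $d_i$ are at least $\epsilon$, and the cost of any vector is at most twice its price. Also $nd_i\ge n\Delta_{\min}/2\ge bu/2$ on $D$.

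Let $\pi_t$ be the least price of meeting the demands $(G_ty)_i\ge d_i^{-2}$ on $D$. Lemma 2(b) gives $\pi_t\le16\omega/\Delta_{\min}$. Comparing with the first proposal and using (6),

$$\langle\Delta,x^{\rm a}_t\rangle\le\frac{2\beta M_t\pi_t}n\le\frac{2^{17}bM_t}{nu}.\tag{11}$$

**Lemma 4.** *We have $\mathbb P(\mathcal A_k)\le Cn_0/n$. For $k\ge k_0+2$, the expected audit cost in epoch $k$ outside $\mathcal W_k$ is at most $Cbn_0/n$.*

*Proof.* First, the mass condition never raises an alarm in an accurate epoch. While all credits are at least $b$, the demands of the first proposal are at most $\beta/(bd_i)$. By (6), $1+\log_2(1/d_{\min})\le1+\log_2b\le2h$. Lemma 2(b) therefore bounds the price of $x_t^{\rm a}$ by $8\omega h\beta/b$. Its mass is at most $8\omega h\beta/(b\epsilon)\le1/(\kappa h)$.

*After an alarm.* Condition on a history in $\mathcal C_k\cap\mathcal A_{k-1}$. Here $\gamma=4+\log_2K$ under both tunings, and $W_i(0)\ge16b$. By Lemma 3, some credit falls below $b$ with probability at most $K8^{-\gamma}\le8^{-4}$.

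The second part of that lemma and Jensen's inequality give, for round $t=n+\tau$ with $\tau\ge1$,

$$\mathbb E[M_t;\tau<\tau_*]\le1+K^{1/\gamma}\,4n/\tau\le9n/\tau.$$

By (11) and (6), the expected audit cost in the epoch is at most $1+9\cdot2^{17}hb/u\le b/64$. So the cost exceeds $b/2$ with probability at most $1/32$. It follows that

$$\mathbb P(\mathcal A_k\cap\mathcal G_k\cap\mathcal C_k\cap\mathcal A_{k-1})\le\mathbb P(\mathcal A_{k-1})/8.$$

*After an epoch without an alarm.* On $\mathcal W_k\cap\mathcal G_k$, suppose that $M^*<2^{-18}u$. Then the audit cost is at most $b/2$ by (11), and $W_i\ge nd_i/M^*\ge b$. So no alarm occurs.

We claim that $\mathbb P(\mathcal W_k,M^*\ge2^{-18}u)\le C/u^3$. If $u\ge K$, this follows from (9) and a union bound.

If $u<K$, then $u$ was also below $K$ in epoch $k-1$. In an accurate epoch, the condition $K\epsilon\le d_{\min}$ implies $u\ge K$. So neither epoch uses (3), and (8) with $a=4+\log_2K$ proves the claim.

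Combining the two situations with $u^3\ge n/n_0$, for $k\ge k_0+2$ we obtain

$$\mathbb P(\mathcal A_k)\le\mathbb P(\mathcal A_{k-1})/8+Cn_0/n.$$

Induction proves the first statement. The expected audit cost outside $\mathcal W_k$ is at most $\mathbb P(\mathcal A_{k-1})b/64+Cn^{-2}$, which proves the second. ∎

Summed over $k\ge k_0+2$, the audit cost outside the events $\mathcal W_k$ is at most $C\sqrt{\lambda n_0}\le CB$.

### D.4 Control over FTRL and the Survey

**FTRL.** In accurate epochs the first copy plays only optimal arms. Its contribution after the initial rounds is at most $\sum_k8n^{-2}\le C$.

For the second copy all arms are awake. Apply (4) with an optimal arm $i$, average over the losses, and use $a_t\le\omega/s$. Its contribution is at most

$$C\Lambda\sqrt\omega\ \mathbb E\sqrt{|\mathcal N|}\le C\Lambda\sqrt\omega\sum_k2^{k/2}\,\mathbb P(\mathcal A_k)\le C\Lambda\sqrt{\omega n_0}\le CB.$$

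**Survey.** Consider an accurate epoch with no alarm, and an arm $i\in D$. In a round using the first proposal, $1/P_{t,i}\le nd_i^2/\beta$. In a round using the second, $1/P_{t,i}\le n^2d_i^2g_{t,i}(y_t)/(\beta L)$. By Proposition 1, $\sum_t1/P_{t,i}\le2n^2d_i^2/\beta$. The Cauchy–Schwarz inequality gives

$$\sum_{t\in\mathcal T_k}P_{t,i}\ge\frac\beta{2d_i^2}\ge\frac{2^{10}}{\Delta_i^2}.\tag{12}$$

Choose $k_1\le C\Lambda$ so that $k/2>k_0+1$ and $h\le k$ for all $k\ge k_1$. For such $k$, suppose that $\mathcal G_{k-1}\cap\mathcal G_k$ holds and that all epochs in $[k/2,k)$ are accurate and free of alarms. By Lemmas 1 and 4, this fails with probability at most $Cn_02^{-k/2}$.

There are at least $k/3$ such epochs. By (12) and (G2), each suboptimal arm starts epoch $k$ with

$$O_i\ge170k/\Delta_i^2-4h\ge128h/\Delta_i^2.$$

Each optimal arm was surveyed throughout epoch $k-1$. By (G2) and (6), it starts epoch $k$ with

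$$O_i\ge\frac{u^2h}{8\kappa\Delta_{\min}^2}-4h\ge\frac{128h}{\Delta_{\min}^2}.$$

By Lemma 1(c), the survey then costs nothing. Using Lemma 1(b) in the other cases, its total expected cost is at most

$$C+\frac{C\omega}{\Delta_{\min}}\Big(k_1^2+\sum_{k\ge k_1}kn_02^{-k/2}\Big)\le\frac{C\omega\Lambda^2}{\Delta_{\min}}\le CB.$$

### D.5 Control over the Audit

It remains to bound $X_k=\mathbb E[\sum_{t\in\mathcal T_k}\langle\Delta,x_t^{\rm a}\rangle;\mathcal W_k]$. Let $\zeta=K\epsilon/\Delta_{\min}^2$. We first bound two prices in an accurate epoch.

Take a solution of the program defining $c^*(G_t)$. Replace its entries at optimal arms by $\Delta_{\min}^{-2}$, which keeps it feasible, and multiply it by $4$. This shows that

$$\pi_t\le4c^*(G_t)+4\zeta.\tag{13}$$

Next take any feasible sequence in (1) and make the same replacement. In a round where $i$ has an optimal in-neighbour, $1/(G_ty_t)_i$ is now at most $\Delta_{\min}^2$. In the other rounds it is unchanged. Its average is therefore at most $2\Delta_i^2\le8d_i^2$. After multiplication by $24$, the sequence is admissible in Proposition 1. So the plan satisfies

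$$\frac1n\sum_{t\in\mathcal T_k}\langle d,y_t\rangle\le24\Gamma_k+24\zeta+\Delta_{\min}/K.\tag{14}$$

Choose $k_2$ with $k_0+2\le k_2\le C\Lambda$ such that $\sum_{k\ge k_2}\zeta\le1/2$. This is possible because $\epsilon$ decays geometrically up to a polynomial factor in $k$. For $k\ge k_2$ we then have $K\epsilon\le\Delta_{\min}/2$.

*Proof of Theorem 3.* Here $\beta\le C\ln K$, and $L\le C\Lambda$ in accurate epochs. The first proposal, with (10), (11) and (13), gives

$$X_k\le C\ln K\,\min\Big\{\frac\omega{\Delta_{\min}},\ \zeta+\sum_{t\in\mathcal T_k}\frac{c^*(G_t)}t\Big\}.\tag{15}$$

The second proposal, with (10) and (14), gives

$$X_k\le C\Lambda\ln K\,(\Gamma_k+\zeta+\Delta_{\min}/K)\le C\Lambda\ln K\,(\Gamma_k+\zeta)+C.\tag{16}$$

For the epochs before $k_2$ and for the last, possibly incomplete, epoch, use the first term of (15). Their total is at most $CB$. For the other epochs, sum either (16) or the second term of (15). Adding the contributions from Sections D.1–D.4 proves the theorem. ∎

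*Proof of Theorem 4.* Let $\beta_k$ be a deterministic upper bound on $\beta$ on the event $\mathcal W_k$. We claim that

$$X_k\le C\beta_k\min\{\alpha/\Delta_{\min},\ c^*+\zeta\}.\tag{17}$$

If $\varphi=K$, this follows from (10), (11) and (13).

Otherwise $\varphi=H/c^*$. Meet the demands $32\beta/(nd_i^2)$ at least price, and meet any excess demand of an arm through its self-loop. Hence

$$\langle d,x_t^{\rm a}\rangle\le\frac\beta n\Big(32\pi_t+\sum_{i\in D}\frac{(m_i^*-32)_+}{d_i}\Big).$$

By (9), $\mathbb E[(m_i^*-32)_+;\mathcal W_k]\le1/\varphi$. So the last sum contributes at most $2H/\varphi=2c^*$ in expectation. Together with (2), (13) and $\pi_t\le16\alpha/\Delta_{\min}$, this proves (17).

We can always take $\beta_k\le C\ln K$. For $k\ge k_2$, rule (3) is in force on $\mathcal W_k$, so we can take $\beta_k\le C\ln(e\varphi)$. Sum (17) as in the previous proof, and note that $B=\alpha\Lambda^4/\Delta_{\min}$. ∎

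## E Proofs of the Lower Bounds

A worst-case regret bound also applies, by averaging, to losses that are independent but not identically distributed. Both proofs use such losses as alternatives.

### E.1 Proof of Theorem 5

Let $\bar p_t=\mathbb Ep_t$ under the given instance. Fix a large epoch and a suboptimal arm $i$. Set

$$o_t=(G_t\bar p_t)_i,\qquad\chi=\frac1{640n\Delta_i}.$$

We claim that

$$\sum_{t\in\mathcal T_k}\min\{1/8,\chi/o_t\}<8n\Delta_i.\tag{18}$$

Suppose not. Choose $0\le\delta_t\le\min\{1/8,\chi/o_t\}$ with sum $8n\Delta_i$, and lower the mean of arm $i$ by $\delta_t$ in round $t\in\mathcal T_k$.

The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, so $\mathrm{kl}(\mu_i,\mu_i-\delta_t)\le10\delta_t^2$. By the chain rule, the divergence of the original law of the history from the new one is at most

$$10\sum_to_t\delta_t^2\le80\chi n\Delta_i=1/8.$$

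By Pinsker's inequality, the new probability that $I_t=i$ is at most $o_t+1/4$. The new regret against $i$ at time $2n-1$ is therefore at least

$$\sum_t\delta_t(3/4-o_t)-2n\Delta_i\ge4n\Delta_i-\frac1{640\Delta_i}.$$

For large $n$ this contradicts robustness, which proves (18).

By (18), at most $64n\Delta_i$ rounds have $o_t<8\chi$. In those rounds add $8\chi$ to $\bar p_{t,i}$. The total cost of these additions is at most $512\chi n\Delta_i^2\le\Delta_i$.

Do this for every suboptimal arm, and call the resulting vectors $p'_t$. Again by (18),

$$\sum_t\frac1{(G_tp'_t)_i}\le\sum_t\frac1{\max\{o_t,8\chi\}}\le5120n^2\Delta_i^2.$$

So $y_t=5120\,n\,p'_t$ is feasible in (1), and

$$\Gamma_k\le5120\Big(\sum_{t\in\mathcal T_k}\langle\Delta,\bar p_t\rangle+\sum_i\Delta_i\Big).\qquad∎$$

### E.2 Proof of Theorem 6

We build the graph sequence one epoch at a time, using complete graphs in the early epochs. Fix a large $k$ and the graphs before epoch $k$.

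**A trial epoch.** The epoch starts with $m$ blocks of lengths $\varrho_1n,\dots,\varrho_mn$. Any remaining rounds have complete graphs. In block $j$, a fixed set $F$ of suboptimal arms is split into $g_j$ equal disjoint cliques. Each of these partitions refines the previous one. The arms outside $F$, including arm $1$, form one further clique.

We use two choices of parameters.

- **Choice I.** Take $m=\lfloor\frac12\log_2(1/\Delta)\rfloor$, $F=\{2,\dots,K\}$, $g_j=1$ and $\varrho_j=2^{j-m-1}$.
- **Choice II**, for $K\ge65$. Let $m$ be the largest power of two with $64^m\le K-1$. Take $|F|=64^m$, $g_j=4^{m+j}$ and $\varrho_j=1/m$.

For large $k$ the block lengths are integers. In both choices, $\varrho_j\sqrt{g_j}$ doubles with $j$, and $\varrho_1^2g_1\ge\Delta$.

Set $\delta_t=8\Delta/(m\varrho_j)$ in block $j$, and $\delta_t=0$ outside the blocks. Then $\delta_t\le1/8$ and $\sum_t\delta_t=8n\Delta$.

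**Each clique must be observed often.** Let $Q\subseteq F$ be a clique of the finest partition. Its arms are always observed together. Define

$$X=\sum_t\delta_t^2\,\mathbf 1[Q\text{ is observed in round }t],\qquad w=\tfrac14\ln(|Q|+1).$$

For $i\in Q$, let $\mathbb P_i$ be the law under which arm $i$ has mean $1/2-\delta_t$ in round $t$.

On $\{X\le w\}$ we have $\sum_t\delta_t\mathbf 1[I_t=i]\le w/\min_{t:\delta_t>0}\delta_t$, which is at most $n\Delta$ for large $n$. So under $\mathbb P_i$, the regret against $i$ at time $2n-1$ is at least

$$7n\Delta\,\mathbb P_i(X\le w)-2n\Delta.$$

For large $n$ this regret is at most $n\Delta$, whatever the earlier graphs are. Hence $\mathbb P_i(X>w)\ge1/2$.

Stop when the partial sum defining $X$ first exceeds $w$, or at the end of the epoch. The likelihood ratio of $\mathbb P_i$ to the original law $\mathbb P$ on the stopped history is

$$Z_i=\prod_t\big(1+2\delta_t(1-2\ell_{t,i})\big),$$

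where the product runs over the rounds up to the stopping time in which $Q$ is observed.

Under $\mathbb P$, the factors for different arms are conditionally independent. Each has mean $1$ and second moment $1+4\delta_t^2$. The stopped sum is at most $w+1/64$. Therefore

$$\mathbb EZ_iZ_{i'}=1\quad(i\ne i'),\qquad\mathbb EZ_i^2\le e^{4w+1/16}=(|Q|+1)e^{1/16}.$$

The average $\bar Z$ of the $Z_i$ thus has $\mathbb E\bar Z^2\le4$. By Cauchy–Schwarz,

$$\tfrac12\le\mathbb E[\bar Z;X>w]\le2\sqrt{\mathbb P(X>w)}.$$

We conclude that $\mathbb EX\ge w/16=\ln(|Q|+1)/64$.

**Stopping at a costly block.** Let $N_j$ be the expected number of plays of $F$ in block $j$ under $\mathbb P$. Each such play reveals a fraction $1/g_j$ of the finest cliques, and other plays in the block reveal none. Averaging the last bound over $Q$ gives

$$\sum_{j=1}^m\frac{N_j}{g_j}\Big(\frac{8\Delta}{m\varrho_j}\Big)^2\ge\frac{\ln(|Q|+1)}{64}.$$

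So some $j$ satisfies

$$\Delta N_j\ge2^{-12}\,m\ln(|Q|+1)\,\varrho_j^2g_j/\Delta.\tag{19}$$

In the actual sequence, keep blocks $1,\dots,j$ and use complete graphs for the rest of the epoch. The algorithm does not see future graphs, so $N_j$ is unchanged. Thus (19) is a lower bound on its regret in the epoch.

**The value of the program.** Let $\sigma_j=\sum_{l\le j}\varrho_l\sqrt{g_l}$. We show that $\Gamma_k=\sigma_j^2/\Delta$.

Weight on arm $1$ is free, so the complete rounds and the arms outside $F$ do not affect the infimum in (1). For $i\in F$, let $Y_{t,i}$ be the weight on the clique containing $i$, and let $l(t)$ be the block containing $t$. The objective is the average over $i\in F$ of $\frac\Delta n\sum_tg_{l(t)}Y_{t,i}$. The constraints are $\frac1n\sum_t1/Y_{t,i}\le\Delta^2$, with both sums over the retained blocks.

Cauchy–Schwarz gives the lower bound $\sigma_j^2/\Delta$, and $Y_{t,i}=\sigma_j/(\Delta^2\sqrt{g_{l(t)}})$ attains it. Since the terms of $\sigma_j$ double,

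$$1\le\Gamma_k\le4\varrho_j^2g_j/\Delta.$$

By (19), the regret in every large epoch is at least $2^{-14}m\ln(|Q|+1)\,\Gamma_k$. Choice I gives $m\ln(|Q|+1)\ge c\ln K\ln(1/\Delta)$. Choice II has $|Q|=4^m$ and gives $m\ln(|Q|+1)\ge c(\ln K)^2$. The better available choice yields the factor $c\Lambda\ln K$. Summing over the epochs completes the proof. ∎
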